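# The Moreau-Yosida gradient of a piecewise C² convex function without constraint qualifications: piecewise smoothness off a small set and semismoothness in the mean

Claude

*Autonomous unpublished manuscript*

**Keywords:** convex function, Moreau-Yosida approximation, piecewise smooth, semismooth, Newton's method.

THE problem behind this note is

$$\min f(x), \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ is convex and *piecewise $C^2$*. This means that there are finitely many functions $f_i\in C^2(\mathbb R^n)$, $i\in J$, with $f(z)\in\{f_i(z):i\in J\}$ for every $z$. The main example is the maximum of finitely many convex $C^2$ functions, but in general the pieces need not be convex. Fix $\lambda>0$, and write $p(y)$ for the minimizer in the Moreau-Yosida approximation

$$F_\lambda(y)=\min_z\Big\{f(z)+\frac1{2\lambda}\|z-y\|^2\Big\}. \tag{2}$$

The maps $p$ and $\mathrm{id}-p$ are nonexpansive (ref. [1]), and

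$$G(y):=\nabla F_\lambda(y)=\frac1\lambda\,(y-p(y))\in\partial f(p(y)). \tag{3}$$

Newton's method for the equation $G=0$ is governed by the remainder

$$R_x(y)=G(y)-G(x)-DG(y)(y-x), \tag{4}$$

which is defined for almost every $y$. Semismoothness at $x$ (ref. [2]) amounts to directional differentiability together with $R_x(y)=o(\|y-x\|)$. It holds when $G$ is piecewise smooth near $x$, that is, a selection of finitely many $C^1$ maps.

Answering a question of Qi, Sun and Han [3] proved that $G$ is piecewise smooth near $x$ if $f$ is a finite maximum of convex $C^2$ functions and the constant rank constraint qualification (CRCQ) holds at $p(x)$. Pang and Ralph [4] had a corresponding theorem for projections. Mifflin, Qi and Sun [5] treated piecewise $C^2$ convex functions under the weaker condition recalled below, and Meng and Zhao [6] added constraints. In another direction, Bolte, Daniilidis and Lewis [7] showed that tame locally Lipschitz maps are semismooth. This covers semialgebraic $f$, but not general smooth pieces.

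We assume neither a constraint qualification nor tameness. Piecewise smoothness and semismoothness can then both fail, even for two $C^\infty$ pieces on the line. We prove that $G$ is nevertheless piecewise smooth outside an open set whose measure is controlled in every small ball. Under the hypotheses of refs. [3] and [5] this set is locally empty. We also prove that the semismoothness estimate holds in the mean at *every* point. If the pieces have locally Lipschitz Hessians, the mean of $\|R_x\|$ over the ball of radius $r$ about $x$ is $O(r^2)$, as it is for a single smooth function. Even for polynomial pieces, this order cannot be had pointwise.

Put $J(z)=\{i\in J:f_i(z)=f(z)\}$.

**Affine independence preserving constraint qualification (AIPCQ, ref. [5]).** This condition holds at $\bar z$ if the following is true for each $K\subseteq J$. Whenever $z_k\to\bar z$, $K\subseteq J(z_k)$, and the vectors $\nabla f_i(z_k)$, $i\in K$, are affinely independent for all $k$, the vectors $\nabla f_i(\bar z)$, $i\in K$, are affinely independent too.

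**Remark 1.** CRCQ at $\bar z$ asks that each family $\{(\nabla f_i(z),1):i\in K\}$, $K\subseteq J(\bar z)$, have constant rank near $\bar z$. It therefore implies AIPCQ.

Following ref. [3], let $\mathscr B(y)$ consist of the sets $K\subseteq J(p(y))$ for which the vectors $\nabla f_i(p(y))$, $i\in K$, are affinely independent and have $G(y)$ in their convex hull. We have $\partial f(z)\subseteq\operatorname{conv}\{\nabla f_i(z):i\in J(z)\}$ (ref. [8], Proposition 4.3.1), so $\mathscr B(y)\ne\emptyset$ by Carathéodory's theorem. Let $Y_K=\{y:K\in\mathscr B(y)\}$. This is the intersection of a closed set and an open set.

Order $J$. For $K=\{i_0<\dots<i_m\}$ with $m\le n$, put

$$h=\lambda f_{i_0},\qquad g=\lambda\,(f_{i_1}-f_{i_0},\dots,f_{i_m}-f_{i_0}).$$

For an $m\times n$ matrix $A$, let $\sigma(A)=\min_{\|\beta\|=1}\|A^{\mathrm T}\beta\|$, with $\sigma=+\infty$ if $m=0$. Write $\sigma_K(z)=\sigma(Dg(z))$. If $y\in Y_K$ and $z=p(y)$, there is a unique $\alpha\in\mathbb R^m$ such that

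$$g(z)=0,\qquad \sigma_K(z)>0,\qquad y=\Phi(z,\alpha):=z+\nabla h(z)+Dg(z)^{\mathrm T}\alpha,\qquad \|\alpha\|\le1. \tag{5}$$

To such a pair $(z,\alpha)$ we attach

$$H=I+\nabla^2h(z)+\sum_j\alpha_j\nabla^2g_j(z),\qquad T=\ker Dg(z),$$

and the orthogonal projector $\Pi$ onto $T$. Finally, let

$$\delta(y)=\max_{K\in\mathscr B(y)}\sigma_K(p(y))>0 .$$

Fix an open ball $\Omega$, and a closed ball $\Omega'$ containing all points within distance $(n+1)^2$ of $p(\Omega)$. Set

$$\omega(t)=\max_{i\in J}\ \sup\{\|\nabla^2f_i(z)-\nabla^2f_i(z')\|:\ z,z'\in\Omega',\ \|z-z'\|\le t\}.$$

Then $\omega(t)\to0$ as $t\to0$, and $\omega(at)\le(a+1)\omega(t)$ for $a>0$. We write $B(x,r)$ for an open ball and $|S|$ for the Lebesgue measure of $S\subseteq\mathbb R^n$. Norms of derivatives are operator norms. Constants $C$ may change from line to line.

**Theorem 1.** *Let $f:\mathbb R^n\to\mathbb R$ be convex and piecewise $C^2$. There is a constant $C$, depending only on $f$, its pieces, $\lambda$, $\Omega$ and $\Omega'$, for which the following hold.*

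*(a) For each $s\in(0,1]$ there are an open set $X_s\subseteq\Omega$ and $C^1$ maps $G_s^K:\mathbb R^n\to\mathbb R^n$, one for each nonempty $K\subseteq J$ with at most $n+1$ elements, such that*

$$G(y)\in\{G^K_s(y)\}_K\quad\text{for all }y\in\Omega\setminus X_s,$$

$$\|DG_s^K\|\le C,\qquad \|DG_s^K(y)-DG_s^K(y')\|\le C\Big(\frac{\|y-y'\|}{s}+\omega(\|y-y'\|)\Big), \tag{6}$$

$$\frac{|X_s\cap B(x,r)|}{|B(x,r)|}\le C\Big(\frac sr+\omega(r)\Big)\quad\text{for all }x\in\Omega,\ 0<r\le1. \tag{7}$$

*Moreover, $X_s$ meets no open set on which $\delta\ge s$.*

*(b) For every $x\in\Omega$ there are $C_x,r_x>0$ such that*

$$\frac1{|B(x,r)|}\int_{B(x,r)}\|R_x(y)\|\,dy\le C_x\,r\,(r+\omega(r)),\qquad 0<r\le r_x. \tag{8}$$

*In particular, this mean is $o(r)$, and it is $O(r^2)$ if the $\nabla^2f_i$ are locally Lipschitz.*

**Remark 2.** Part (a) contains the piecewise smoothness theorems of refs. [3] and [5]. Suppose that $y_k\to x$ and $\delta(y_k)\to0$. Along a subsequence, one set $K$ belongs to every $\mathscr B(y_k)$, and then $\sigma_K(p(x))=0$. AIPCQ at $p(x)$ excludes this. Under AIPCQ, therefore, $X_s$ misses a neighborhood of $x$ for small $s$.

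With no qualification, eq. (7) gives $|X_s|\to0$ as $s\to0$. For locally Lipschitz Hessians, the choice $r=\sqrt s$ gives $|X_s|\le C\sqrt s$. By eq. (8), the set $\{y:\|R_x(y)\|>\varepsilon\|y-x\|\}$ has density zero at $x$ for every $x$ and every $\varepsilon>0$.

The proof uses three lemmas. The area formula, Vitali's covering lemma and the basic facts about Lipschitz maps are taken from ref. [9].

**Lemma 1.** *For almost every $y$, the derivative $V=Dp(y)$ exists and, for every $K\in\mathscr B(y)$,*

$$V=V\Pi,\qquad VH\xi=\xi,\qquad \|\Pi H\xi\|\ge\|\xi\|\qquad(\xi\in T). \tag{9}$$

*Thus $V=(\Pi H|_T)^{-1}\Pi$.*

*Proof.* Fix $K$, and let $Z=\{z:g(z)=0,\ \sigma_K(z)>0\}$. Then $\Phi$ is a $C^1$ map on the $n$-dimensional manifold $Z\times\mathbb R^m$. The locally Lipschitz maps $p\circ\Phi$ and $(z,\alpha)\mapsto z$ have the same derivative at almost every point where they agree, and $\Phi$ carries the exceptional null set to a null set.

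Discard these images for all $K$, together with the points where $p$ is not differentiable. At every remaining $y\in Y_K$, the chain rule gives

$$V(H\xi+Dg(z)^{\mathrm T}b)=\xi\qquad(\xi\in T,\ b\in\mathbb R^m).$$

This proves the two identities in eq. (9). The inequality follows from them because $\|V\|\le1$. ∎

The next lemma is the main estimate. For an $m\times n$ matrix $A$ with singular values $\sigma_1\ge\dots\ge\sigma_m>0$, put

$$\operatorname{vol}A=\sigma_1\cdots\sigma_m,\qquad w_\eta(A)=\operatorname{vol}A\cdot\min\{1,\eta/\sigma_m\}=\sigma_1\cdots\sigma_{m-1}\min\{\sigma_m,\eta\}.$$

Note that $w_\eta$ is nondecreasing in each singular value. Let $Q_a$ be the cube $(-a,a)^n$.

The idea of comparing a smooth map with its Taylor polynomial and then using semialgebraic bounds comes from Yomdin [10]. We need only the following fact: the fibers of a semialgebraic subset of $\mathbb R^N\times\mathbb R$ over $\mathbb R^N$ have a bounded number of connected components (ref. [11], Chapter 3).

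**Lemma 2.** *Let $1\le m\le n$, $a\ge1$ and $\eta>0$. Let $g:Q_{a+m}\to\mathbb R^m$ be any $C^2$ map with*

$$\|Dg\|\le1,\qquad\|D^2g\|\le1,\qquad\|D^2g(z)-D^2g(z')\|\le\eta\quad\text{for all }z,z'.$$

*Let $Z=\{z\in Q_a:g(z)=0,\ \sigma(Dg(z))>0\}$, and let $\mathcal H^{n-m}$ be Hausdorff measure. Then*

$$\int_Zw_\eta(Dg)\,d\mathcal H^{n-m}\le C(n,a)\,\eta .$$

*Proof.* We may assume $\eta\le2$, since for larger $\eta$ the hypotheses hold with $2$ and $w_\eta(Dg)=w_2(Dg)$. We use induction on $m$.

*Step 1: for a given $m$, it suffices to treat $n=m$.* Split $Z$ according to which $m\times m$ submatrix $A'$ of $Dg$ has the largest determinant in absolute value. On one such part, after a permutation of coordinates, $Dg=A'\,[\,I\ \ W\,]$. By Cramer's rule, the entries of $W$ have modulus at most $1$. Hence $w_\eta(Dg)\le Cw_\eta(A')$.

The tangent space of $Z$ is $\{(-W\xi,\xi)\}$, so the projection of this part onto the last $n-m$ coordinates has Jacobian at least $1/C$. By the area formula, its contribution is at most

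$$C\int_{(-a,a)^{n-m}}\sum_u w_\eta(D_ug(u,v))\,dv,$$

where $u$ runs over the nondegenerate zeros of $g(\cdot,v)$ in $(-a,a)^m$. Each map $g(\cdot,v)$ satisfies the hypotheses with $n=m$.

*Step 2: one variable.* Let $\psi$ be $C^2$ on an interval of length $\ell$. Suppose the interval is divided into $N$ intervals or points, on each of which either $\psi''$ has no zero or $|\psi''|\le\kappa$. Then, for $\theta>0$,

$$\sum_{\psi(t)=0}\min\{|\psi'(t)|,\theta\}\le2N\theta+\kappa\ell. \tag{10}$$

Indeed, a part of the first kind contains at most two zeros. If $t_1<\dots<t_k$ are zeros in a part of the second kind, Rolle's theorem gives $|\psi'(t_j)|\le\kappa(t_j-t_{j-1})$ for $j\ge2$.

When $m=n=1$, either $g''$ has no zero or $|g''|\le\eta$ throughout. So eq. (10), with $N=1$ and $\theta=\kappa=\eta$, starts the induction.

*Step 3: reduction to a curve when $n=m\ge2$.* For $z\in Z$, choose a unit vector $\beta(z)$ with $\|Dg(z)^{\mathrm T}\beta(z)\|=\sigma(Dg(z))$. One of its coordinates has modulus at least $m^{-1/2}$. By symmetry, it suffices to sum over the set $Z'\subseteq Z$ where the last coordinate does.

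Let $\hat g=(g_1,\dots,g_{m-1})$, and let $d(z)$ be the distance from $\nabla g_m(z)$ to the row space of $D\hat g(z)$. On $Z'$ we have $\operatorname{vol}Dg=d\operatorname{vol}D\hat g$ and $d\le\sqrt m\,\sigma(Dg)$. Therefore

$$w_\eta(Dg)\le\sqrt m\,\operatorname{vol}D\hat g\cdot\min\{d,\eta\}\quad\text{on }Z'. \tag{11}$$

Let $\Gamma$ be the one-dimensional manifold $\{z\in Q_{a+1}:\hat g(z)=0,\ \sigma(D\hat g(z))>0\}$. For $z_0\in Z'$, put $\tau=\sigma(D\hat g(z_0))$, so that $0<\sigma(Dg(z_0))\le\tau\le1$. We claim that

$$\sum_{z\in Z'\cap B(z_0,\tau/8)}w_\eta(Dg(z))\le C\int_{\Gamma\cap B(z_0,\tau/40)}w_\eta(D\hat g)\,d\mathcal H^1. \tag{12}$$

Grant this for the moment. By Vitali's lemma, the balls $B(z_0,\tau/40)$, $z_0\in Z'$, have a disjoint subfamily whose fivefold enlargements cover $Z'$. Summing eq. (12) over this subfamily bounds the sum over $Z'$ by $C\int_\Gamma w_\eta(D\hat g)\,d\mathcal H^1$. This is at most $C\eta$, by the induction hypothesis for $m-1$ and $a+1$.

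*Step 4: proof of eq. (12).* Work in $B(z_0,\tau)$. Translate and rotate so that $z_0=0$ and $D\hat g(0)=[\,A_0\ \ 0\,]$, where $A_0$ is square and $\|A_0^{-1}\|=1/\tau$. Write $\beta=\beta(z_0)$. For $\zeta=(u,t)$ in the unit ball of $\mathbb R^{m-1}\times\mathbb R$, put

$$k(\zeta)=\tau^{-1}A_0^{-1}\hat g(\tau\zeta),\qquad l(\zeta)=\tau^{-2}\beta^{\mathrm T}g(\tau\zeta).$$

Both maps vanish at $0$, with $Dk(0)=[\,I\ \ 0\,]$ and $\|Dl(0)\|\le1$. Their second derivatives have norm at most $1$ and oscillation at most $\eta$. Let $k_0,l_0$ be their Taylor polynomials of degree two at $0$. Then $k-k_0$ and $l-l_0$ are bounded by $\eta$, together with their first two derivatives.

For $|t|<1/8$, the map $u\mapsto u-k(u,t)$ sends the ball $\|u\|\le1/8$ into its interior and has Lipschitz constant at most $1/4$. Hence the zeros of $k$ in this cylinder form a $C^2$ curve $\gamma(t)=(u(t),t)$. In the same way $k_0$ gives a curve $\gamma_0$, and the contraction estimate yields $\|\gamma-\gamma_0\|\le4\eta/3$. Along $\gamma$,

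$$u'=-(D_uk)^{-1}D_tk,\qquad u''=-(D_uk)^{-1}D^2k[\gamma',\gamma'],\qquad\|(D_uk)^{-1}\|\le4/3,$$

and the same formulas hold for $k_0$ along $\gamma_0$.

Since $D^2k_0$ is constant, both $Dk(\gamma)-Dk_0(\gamma_0)$ and $D^2k(\gamma)-D^2k_0$ are $O(\eta)$. So the first two derivatives of $\gamma$ and $\gamma_0$ are bounded and differ by $O(\eta)$. For $\psi=l\circ\gamma$ and $\psi_0=l_0\circ\gamma_0$, we obtain

$$|\psi'|\le C,\qquad|\psi''-\psi_0''|\le C_1\eta .$$

By the Tarski-Seidenberg theorem, the condition $|\psi_0''(t)|>C_1\eta$ is semialgebraic in $t$, $\eta$ and the coefficients of $k_0,l_0$. It therefore divides $(-1/8,1/8)$ into at most $N(m)$ intervals and points. Where it holds, $\psi''\ne0$. Where it fails, $|\psi''|\le2C_1\eta$. Take $\theta=\min\{1,\eta/\tau\}$. Since $\eta\le2\theta$, eq. (10) gives

$$\sum_{\psi(t)=0}\min\{|\psi'(t)|,\theta\}\le C\theta. \tag{13}$$

Every $z\in Z'\cap B(0,\tau/8)$ has the form $\tau\gamma(t)$ with $\psi(t)=0$. The vector $\gamma'(t)$ spans $\ker D\hat g(z)$ and has norm at least $1$. Consequently,

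$$|\psi'(t)|=\tau^{-1}|\beta_m|\,|\nabla g_m(z)^{\mathrm T}\gamma'(t)|\ge\frac{d(z)}{\sqrt m\,\tau}.$$

As $|\psi'|\le C$, it follows that $\min\{d(z),\eta\}\le C\tau\min\{|\psi'(t)|,\theta\}$.

On $B(0,\tau/8)$, each singular value of $D\hat g$ lies between $7/8$ and $9/8$ times its value at $0$. By eqs. (11) and (13), the left side of eq. (12) is thus at most

$$C\tau\theta\operatorname{vol}D\hat g(0)=C\tau\,w_\eta(D\hat g(0)).$$

The curve $\tau\gamma$ passes through $0$ and leaves $B(0,\tau/40)$. Hence the integral in eq. (12) is at least $\tau w_\eta(D\hat g(0))/C$. This proves eq. (12). ∎

We next transfer the estimate from the zero set of $g$ to the space in which $G$ is defined.

**Lemma 3.** *Let $x\in\Omega$ and $0<r\le1$, and let $K$ have $m+1\ge2$ elements. Put*

$$z_0=p(x),\qquad A=Dg(z_0),\qquad L=(AA^{\mathrm T}+r^2I)^{-1/2},\qquad\rho(z)=\sigma(L\,Dg(z)).$$

*For every positive $\eta\ge\omega(r)$,*

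$$\int_{Y_K\cap B(x,r)}\min\Big\{1,\frac{\eta}{\rho(p(y))}\Big\}\,dy\le C\eta\,r^n, \tag{14}$$

*where $C$ is independent of $x$, $r$ and $\eta$.*

*Proof.* We have $\|L\|\le1/r$ and $\|LA\|\le1$. So, for a sufficiently large constant $M\ge1$, the map

$$\tilde g(\zeta)=(Mr)^{-1}Lg(z_0+r\zeta)$$

satisfies the hypotheses of Lemma 2 with $a=1$.

Let $Z_r=\{z\in B(z_0,r):g(z)=0,\ \sigma_K(z)>0\}$. Each $y\in Y_K\cap B(x,r)$ equals $\Phi(z,\alpha)$ with $z=p(y)\in Z_r$ and $\|\alpha\|\le1$. On $Z_r\times\{\|\alpha\|\le1\}$, the Jacobian of $\Phi$ is

$$|\det(\Pi H|_T)|\operatorname{vol}Dg(z)\le C\operatorname{vol}Dg(z).$$

Fix $z\in Z_r$, and consider the set of $\alpha$ with $\|\alpha\|\le1$ and $\Phi(z,\alpha)\in B(x,r)$. The difference $b$ of two of its points satisfies $\|b\|\le2$ and $\|Dg(z)^{\mathrm T}b\|\le2r$. Since $\|Dg(z)-A\|\le Cr$,

$$\|L^{-1}b\|^2=\|A^{\mathrm T}b\|^2+r^2\|b\|^2\le Cr^2 .$$

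This set of $\alpha$ therefore has measure at most $Cr^m\det L$. By the area formula, the left side of eq. (14) is at most

$$Cr^m\int_{Z_r}\min\{1,\eta/\rho(z)\}\operatorname{vol}(L\,Dg(z))\,d\mathcal H^{n-m}(z).$$

Substitute $z=z_0+r\zeta$. This produces a factor $r^{n-m}$, and the integrand is at most $M^mw_\eta(D\tilde g(\zeta))$. Lemma 2 now gives eq. (14). ∎

*Proof of Theorem 1.* (a) Let $E^K_s$ be the set of $y\in Y_K\cap\operatorname{cl}\Omega$ for which $\sigma_K(p(y))\ge s$ and $\|\Pi H\xi\|\ge\|\xi\|$ for all $\xi\in T$. The lower bound on $\sigma_K$ lets $\alpha$, $H$ and $\Pi$ pass to limits, so $E_s^K$ is compact. Define the open set

$$X_s=\Omega\setminus\bigcup_KE^K_s .$$

By Lemma 1, $\delta<s$ almost everywhere in $X_s$. If $\delta\ge s$ on an open set, its intersection with $X_s$ is open and null, and hence empty.

In the notation of Lemma 3, we have $\rho(z)\le\sigma_K(z)/r$. With $\eta=s/r+\omega(r)$, the integrand in eq. (14) thus equals $1$ wherever $\sigma_K(p(y))<s$. Summing over $K$ proves eq. (7).

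It remains to extend $p$ from $E=E^K_s$ with the bounds (6). Put $\mu(t)=t/s+\omega(t)$. The local pieces come from the optimality system, as in ref. [3], but we normalize the system so that all constants are independent of $s$.

Let $y_0\in E$ have data $z_0,\alpha_0,H_0$. Set

$$S=(Dg(z_0)Dg(z_0)^{\mathrm T})^{-1/2},\qquad\bar g=Sg.$$

Then $\|S\|\le1/s$, and $U=D\bar g(z_0)$ has orthonormal rows. Define

$$\Psi(z,b)=\big(\Phi(z,\alpha_0)+D\bar g(z)^{\mathrm T}b,\ \bar g(z)\big),$$

omitting $b$ and $\bar g$ if $m=0$. We have $\Psi(z_0,0)=(y_0,0)$ and

$$D\Psi(z_0,0)(\xi,b)=(H_0\xi+U^{\mathrm T}b,\ U\xi).$$

This linear map has an inverse of norm at most $C$. Indeed, its second component controls $(I-\Pi)\xi$. The projection of its first component onto $T$ then controls $\Pi\xi$, by the definition of $E$. Finally, the first component controls $b$.

On the ball of radius $s$ about $(z_0,0)$, the derivative $D\Psi$ has modulus of continuity $C\mu$. Here we use $\|S\|\le1/s$ and $\|b\|\le s$. Also, $\mu(cs)\le c+\omega(c)$ for $c>0$. The inverse function theorem therefore gives $c,c_1>0$, independent of $s$ and $y_0$, such that $\Psi$ is a diffeomorphism of $B((z_0,0),cs)$ onto a set containing $B((y_0,0),c_1s)$. The inverse has Lipschitz constant $C$, and its derivative has modulus of continuity $C\mu$. For $y\in B(y_0,c_1s)$, let $P_{y_0}(y)$ be the first component of $\Psi^{-1}(y,0)$.

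Suppose that $y\in E\cap B(y_0,c_2s)$ has data $z,\alpha$, and put $b=S^{-1}(\alpha-\alpha_0)$. Then $\Psi(z,b)=(y,0)$, and

$$\|z-z_0\|\le c_2s,\qquad\|D\bar g(z)^{\mathrm T}b\|=\|y-\Phi(z,\alpha_0)\|\le Cc_2s,\qquad\sigma(D\bar g(z))\ge1-Cc_2 .$$

For a sufficiently small constant $c_2\le c_1$, these bounds place $(z,b)$ in $B((z_0,0),cs)$. Hence $P_{y_0}=p$ on $E\cap B(y_0,c_2s)$.

We now join the local pieces. Let $\varepsilon=c_2s/4$, and take a maximal $\varepsilon$-separated set $\{y_j\}\subseteq E$. The balls $B(y_j,\varepsilon)$ cover $E$, and the balls $B(y_j,4\varepsilon)$ have bounded overlap. Choose smooth functions $\chi_j$, supported in $B(y_j,2\varepsilon)$, with $\sum_j\chi_j=1$ on $E$ and $\|D^i\chi_j\|\le Cs^{-i}$ for $i=0,1,2$. Mollifying $p$ at scale $s$ gives a map $p^*$ with

$$\|p^*-p\|\le s,\qquad\|Dp^*\|\le1,\qquad\|D^2p^*\|\le C/s .$$

Put

$$P=p^*+\sum_j\chi_j\,(P_{y_j}-p^*).$$

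Then $P=p$ on $E$. On $B(y_j,4\varepsilon)$, the map $P_{y_j}-p^*$ is bounded by $Cs$, and its derivative is bounded by $C$ and has modulus $C\mu$. By the product rule and bounded overlap, $\|DP\|\le C$, and $DP$ has modulus $C\mu$ at distances below $\varepsilon$. At larger distances, the same modulus follows from $\|DP\|\le C$. Thus $G^K_s=(\mathrm{id}-P)/\lambda$ has the required properties.

(b) In this part, constants may depend on $x$. Choose $r_x\le1$ so that $B(x,r_x)$ meets only those $Y_K$ whose closures contain $x$. Fix such a $K$, and let $z_0=p(x)$ and $A=Dg(z_0)$. Passing to the limit in eq. (5) gives

$$g(z_0)=0,\qquad x=z_0+\nabla h(z_0)+A^{\mathrm T}\bar\alpha$$

for some $\bar\alpha$. The matrix $A$ may be rank deficient.

Let $r\le r_x$ and $\eta=r+\omega(r)$. Take $y\in Y_K\cap B(x,r)$ at which Lemma 1 holds, with data $z,\alpha$. Put $\Delta=z-z_0$, so that $\|\Delta\|\le r$. Taylor's formula gives

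$$y-x=H\Delta+A^{\mathrm T}(\alpha-\bar\alpha)+O(r\omega(r)).$$

In particular, $A^{\mathrm T}(\alpha-\bar\alpha)=O(r)$. Since $A$ is fixed, this vector equals $A^{\mathrm T}b$ for some $b=O(r)$. By eq. (9),

$$VA^{\mathrm T}b=V(A-Dg(z))^{\mathrm T}b=O(r^2).$$

Using eq. (9) once more, we get

$$\lambda R_x(y)=V(y-x)-\Delta=(VH-I)(I-\Pi)\Delta+O(r\eta). \tag{15}$$

If $m=0$, then $\Pi=I$ and $R_x(y)=O(r\eta)$. Suppose that $m\ge1$. Since $g(z)=g(z_0)=0$,

$$0=A\Delta+\tfrac12D^2g(z_0)[\Delta,\Delta]+O(r^2\omega(r)),$$

while

$$Dg(z)\Delta=A\Delta+D^2g(z_0)[\Delta,\Delta]+O(r^2\omega(r)).$$

Hence $A\Delta=O(r^2)$ and $Dg(z)\Delta=-A\Delta+O(r^2\omega(r))$.

Let $L$ and $\rho$ be as in Lemma 3. If $A\neq0$, the norm of $L$ on the range of $A$ is at most the reciprocal of the least positive singular value of $A$, whatever $r$ is. If $A=0$, then $A\Delta=0$. In both cases $LA\Delta=O(r^2)$. Together with $\|L\|\le1/r$, this yields

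$$\rho(z)\,\|(I-\Pi)\Delta\|\le\|L\,Dg(z)\Delta\|\le C_xr\eta .$$

We also have $\|(I-\Pi)\Delta\|\le r$. So eq. (15) gives

$$\|R_x(y)\|\le C_xr\eta+C_xr\min\{1,\eta/\rho(p(y))\}.$$

Integrate over $Y_K\cap B(x,r)$, apply Lemma 3, and sum over $K$. This proves eq. (8). ∎

**Remark 3.** The following examples, all with $\lambda=1$, show why an exceptional set and a mean appear in Theorem 1.

(i) *The order in eq. (8) is attained, and the estimate fails for $L^q$ means with $q>1$.* Let $a$ be smooth on $(0,\infty)$ and zero on $[2,\infty)$. On $(0,1]$, let it equal either $e^{-1/t}$ or $t^{2+\gamma}$ with $0<\gamma\le1$. Put

$$\varphi(z)=\varepsilon\,a(|z|)\sin(\pi\log_2|z|),\quad\varphi(0)=0,\qquad f(z)=\max\{z^2/2+\varphi(z),\ z^2/2-\varphi(z)\},$$

where $\varepsilon>0$ is so small that $|\varphi''|\le1/2$. Both pieces are strongly convex.

For $j\ge1$, let $t_j=2^{-j}$ and $d_j=|\varphi'(t_j)|=\varepsilon\pi a(t_j)/(t_j\ln2)$. On the interval $|y-2t_j|<d_j$, we have

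$$p(y)=t_j,\qquad G'(y)=1,\qquad R_0(y)=-t_j .$$

Thus $G$ is not semismooth at $0$, even with the first choice of $a$, for which the pieces are $C^\infty$. Newton's method started at $2t_j$ only halves the iterate at each step.

With the second choice, $\omega(r)=O(r^\gamma)$. For $r=4t_j$, the mean of $|R_0|^q$ over $(-r,r)$ is at least $cr^{q+\gamma}$, with $c>0$ independent of $j$. For $q=1$ this matches eq. (8). For $q>1$, the $L^q$ mean is not $O(r^{1+\gamma})$.

(ii) *The term $s/r$ cannot be omitted from eq. (7).* On $\mathbb R^3$, let

$$f(z)=\|z\|^2+\tfrac12|z_1^2+z_2^2-z_3^2|,$$

the maximum of two convex quadratics. Write $y'=(y_1,y_2)$. On the connected open cone $W=\{y_3/2<\|y'\|<2y_3\}$, eq. (3) gives

$$p(y)=\tfrac16(\|y'\|+y_3)\,\big(y'/\|y'\|,\ 1\big).$$

This map is analytic, positively homogeneous and nonlinear on $W$.

Let $P$ be $C^1$ near $0$. For each $\varepsilon>0$, the points of $W$ sufficiently near $0$ at which $P=p$ lie in the cone $\{y\in W:\|p(y)-DP(0)y\|\le\varepsilon\|y\|\}$. By analyticity, the solid angle of this cone tends to zero with $\varepsilon$. So every finite family of $C^1$ maps leaves an exceptional set of positive density at $0$, although $\omega=0$. We do not claim that the rate in eq. (7) is optimal.

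(iii) *Even for polynomial pieces, order two can fail pointwise.* On $\mathbb R^2$, let

$$f(z)=\|z\|^2+z_1^4+|z_2^2-z_1^3|,$$

the maximum of two convex polynomials. For $t>0$, take $z=(t^2,t^3)$ and $y=3z+(4z_1^3,0)$. Then $p(y)=z$, the two gradients at $z$ differ, and both weights equal $1/2$. By the implicit function theorem, $p$ is smooth near $y$, with $Dp(y)=\frac13\Pi+O(t^4)$. Here $T$ is spanned by $(2,3t)$. As $t\to0$,

$$\|R_0(y)\|=\|(I-\Pi)z\|+O(t^6)\sim t^3/2,$$

which is of order $\|y\|^{3/2}$.

Remark 3 (i) shows that Newton's method for problem (1) may converge only linearly. Theorem 1 restores fast convergence if the point of linearization is drawn at random, a device familiar from gradient sampling [12].

Given $y_k$, put $e_k=\|G(y_k)\|$. If $e_k=0$, keep $y_{k+1}=y_k$. Otherwise draw $v_k$ uniformly from $B(y_k,e_k)$ and compute

$$y_k^+=v_k-DG(v_k)^{-1}G(v_k). \tag{16}$$

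Set $y_{k+1}=y_k^+$ if $\|G(y_k^+)\|\le e_k$, and $y_{k+1}=y_k$ if not. Almost surely, $DG(v_k)$ exists and can be computed by Lemma 1 from any $K\in\mathscr B(v_k)$.

**Theorem 2.** *Let $f:\mathbb R^n\to\mathbb R$ be convex and piecewise $C^2$, and let $x^*\in\Omega$ solve problem (1). Suppose that $DG\succeq\nu I$ almost everywhere near $x^*$ for some $\nu>0$, as is the case when $f$ is strongly convex. Then there is a constant $C$ such that, for every $y_0$ sufficiently close to $x^*$,*

$$\mathbb E[\,e_{k+1}\mid y_0,\dots,y_k]\le C\,e_k\,(e_k+\omega(e_k)), \tag{17}$$

*and $\|y_k-x^*\|^{1/k}\to0$ almost surely. If the $\nabla^2f_i$ are locally Lipschitz, then almost surely, for each $\varepsilon\in(0,1)$, we have $e_{k+1}\le e_k^{2-\varepsilon}$ for all large $k$.*

*Proof.* Choose a ball $N$ about $x^*$ on which the lower bound for $DG$ holds. On this ball,

$$\nu\|y-x^*\|\le\|G(y)\|\le\|y-x^*\|/\lambda .$$

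Suppose that $y_k\in N$ and $e_k>0$, and put $r=(1+1/\nu)e_k$. Since $e_k\le e_0$, we have $B(y_k,e_k)\subseteq B(x^*,r)\subseteq N$ when $e_0$ is small. By eq. (16), almost surely

$$\|y_k^+-x^*\|\le\|R_{x^*}(v_k)\|/\nu\le2r/(\lambda\nu).$$

For small $e_0$, all iterates therefore stay in $N$, and $e_{k+1}\le\|R_{x^*}(v_k)\|/(\lambda\nu)$. The ratio $|B(x^*,r)|/|B(y_k,e_k)|$ is constant, so eq. (8) gives eq. (17).

Let $\eta_k=e_k+\omega(e_k)$, and take $e_0$ so small that $C\eta_0\le1/2$. Then $\mathbb Ee_k\le2^{-k}e_0$. The nonincreasing sequence $e_k$ thus tends to zero almost surely.

Put $\xi_k=e_{k+1}/(e_k\eta_k)$, with $\xi_k=0$ if $e_k=0$. By eq. (17), $\mathbb E\xi_k\le C$ and $\mathbb E(\xi_0\cdots\xi_{k-1})\le C^k$. Markov's inequality and the Borel-Cantelli lemma show that almost surely, for all large $k$,

$$e_k\le e_0(2C)^k\eta_0\cdots\eta_{k-1},\qquad e_{k+1}\le k^2e_k\eta_k .$$

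Since $\eta_k\to0$, the first inequality gives $e_k^{1/k}\to0$, and hence $\|y_k-x^*\|^{1/k}\to0$. For locally Lipschitz Hessians, $\eta_k=O(e_k)$. The second inequality then gives the last assertion, because $k^2e_k^\varepsilon\to0$. ∎
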